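# Consistent Classification Without Concavity: The Exact Complexity of Smooth Multi-class Performance Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning an optimal classifier for a metric that is a smooth, but otherwise arbitrary, function of the confusion matrix. Efficient consistent algorithms are known for concave and fractional-linear metrics, whereas the general method is a brute-force search that is exponential in the number of classes $n$. We show that every $\beta$-smooth metric has an explicit list of $n^{O((\beta/\epsilon)^2\log n)}$ concave surrogates such that, under any distribution, maximizing one of them gives regret at most $\epsilon$. Running the conditional gradient method on each surrogate gives a consistent quasi-polynomial algorithm. Under Gap-ETH its exponent is optimal up to a constant factor, in both $n$ and $\epsilon$. We also show that smooth convex metrics have complexity $n^{\Theta(\beta/\epsilon)}$. For smooth metrics that treat all classes alike, the number of cost-sensitive problems to be solved does not depend on $n$ at all.

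## 1 Introduction

Multi-class classifiers are often judged by a nonlinear function $\psi$ of their confusion matrix. Ramaswamy, Narasimhan and Agarwal [1] cast learning for such a metric as maximization of $\psi$ over the convex set of feasible confusion matrices, and gave two consistent methods. The first searches over all gain matrices. It applies to general metrics under a continuity assumption on the distribution, but takes time exponential in the number of classes $n$. The second, BayesCG, uses the conditional gradient (CG) method. It runs in polynomial time, but needs $\psi$ to be both concave and smooth in the $\ell_1$ norm. Without concavity it can stall at a suboptimal stationary point [1, Remark 6].

In this paper we determine what it costs to drop concavity. We show that every smooth metric can be replaced by a quasi-polynomial list of concave metrics, each of which is a linear metric plus an entropy term. The list is computed from $\psi$ before any data are seen. For every distribution, the maximizer of some member of the list is nearly optimal for $\psi$. Running CG on each member therefore gives a consistent algorithm, which we call GlobalCG. To our knowledge it is the first method for general smooth metrics whose running time is subexponential in $n$.

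We prove a matching lower bound, and we identify two families for which the problem is easier. Table 1 collects the results.

**Table 1.** Time needed for optimization error $\epsilon$, for a small fixed $\epsilon$. All metrics are 1-Lipschitz, and "smooth" means 1-smooth. Lower bounds assume Gap-ETH and treat the metric as part of the input.

| Metric | Time | Reference |
|---|---|---|
| smooth and concave | $\mathrm{poly}(n,1/\epsilon)$ | [1] |
| smooth and label-symmetric | $2^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(n)$ | Theorem 8 |
| smooth and convex | $n^{\Theta(1/\epsilon)}$ | Theorems 7 and 9 |
| **smooth** | $n^{\Theta(\epsilon^{-2}\log n)}$ | Theorems 5 and 9 |
| not necessarily smooth | at least $2^{\Omega(n)}$ | Theorem 9 |

Thus an arbitrary smooth metric, given only as a black box, is no harder than the hardest quadratic one. The proof evaluates $\psi$ on confusion matrices of imaginary test sets with only $k\approx\beta/\epsilon$ examples. These matrices may be far from feasible. Nevertheless, two of them supply directions that either lead to a near-optimal classifier or reduce an entropy potential by $\Omega(1/k)$. So $O(k\log n)$ rounds suffice, each with $n^{O(k)}$ choices.

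### 1.1 Related Work

The framework of [1] has been extended to fractional-linear metrics [2], and to non-smooth concave metrics and constraints [3]. Multi-label versions appear in [4, 5]. The efficient algorithms with global guarantees in this line of work rely on concavity or on fractional-linear structure.

Sparse approximation by sampling is due to Maurey [7]. It underlies quasi-polynomial schemes for bilinear problems [8, 9] and for polynomials of bounded degree [12, 13, 14]. Bernstein polynomials give approximation schemes for optimization over the whole simplex [10, 11], where the sparse points are themselves feasible. Our potential argument follows those used in regularity lemmas [15], private multiplicative weights [16] and totally corrective boosting [17]. The new ingredient is Lemma 3, which lets a polynomial of growing degree be handled at the cost of a quadratic.

Our main lower bound is a statement about two-prover free games. For these, Aaronson, Impagliazzo and Moshkovitz [12] proved an upper bound with exponent $\epsilon^{-2}\log n$ and a lower bound with exponent roughly $\epsilon^{-1}\log n$. We combine their grouping of variables with random signs, a device familiar from hardness results for operator norms [20]. We recall a recent announcement of a nearly tight $\epsilon^{-2}$ bound for free games, which we have not been able to verify. We therefore claim no priority for that special case, and give a self-contained proof.

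**Organization.** Section 2 gives the setting. Section 3 constructs the list of concave surrogates, and Section 4 turns it into a consistent algorithm. Section 5 treats convex and label-symmetric metrics, and Section 6 proves the lower bounds. The remaining proofs are in the Appendix.

## 2 Preliminaries and Background

**Notations.** Let $n\ge2$ and $d=n^2$. We number the cells of an $n\times n$ matrix by $[d]$, so that confusion matrices are points of the simplex $\Delta_d$. Its vertices are $e_1,\dots,e_d$ and its center is $U$. Norms and inner products are entrywise. A function $f$ is *$L$-Lipschitz*, respectively *$\beta$-smooth*, if for all $C,C'\in\Delta_d$,
$$|f(C)-f(C')|\le L\|C-C'\|_1,\qquad\text{respectively}\qquad \|\nabla f(C)-\nabla f(C')\|_\infty\le\beta\|C-C'\|_1 .$$

**Problem Setup.** Let $D$ be a distribution on $\mathcal X\times[n]$ with class probabilities $\eta(x)\in\Delta_n$. A randomized classifier $h:\mathcal X\to\Delta_n$ has confusion matrix $\mathrm{conf}(h,D)_{ij}=\mathbf E[\eta_i(X)h_j(X)]$. These matrices form a convex set $\mathcal C_D$. The regret of $h$ is
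$$\mathrm{regret}^\psi_D[h]=\sup_{C\in\mathcal C_D}\psi(C)-\psi(\mathrm{conf}(h,D)).$$
An algorithm is *consistent* if its regret tends to zero in probability as the sample size grows. Our upper bounds count arithmetic operations and evaluations of the given functions and their gradients.

**Plug-in Classifiers and the CG Method.** For a gain matrix $G$ with columns $g_j$, the *plug-in classifier* of a model $\hat\eta$ predicts $\operatorname{argmax}_j g_j^\top\hat\eta(x)$, with ties broken in a fixed order. It maximizes $\langle G,\mathrm{conf}(h,\hat D)\rangle$ for any distribution $\hat D$ whose class probabilities are $\hat\eta$. For a concave $B'$-smooth objective, $T$ iterations of CG over $\mathcal C_{\hat D}$ return a mixture of plug-in classifiers whose value is within $8B'/(T+2)$ of the maximum ([6, Theorem 1]; see also [1, Theorem 9]).

**Smooth Metrics.** We allow an arbitrary smooth term together with a concave term. The constants of the concave term will affect the running time only polynomially.

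**Assumption S.** On $\Delta_d$ we have $\psi=\phi+f$, where $\phi$ is concave, $L$-Lipschitz and $B$-smooth, $f$ is $\beta$-smooth with $\nabla f(e_1)=0$, and $L\ge\beta>0$.

Every $\beta$-smooth metric satisfies this assumption with the linear function $\phi=\langle\nabla\psi(e_1),\cdot\rangle$. Under the assumption, $\|\nabla f\|_\infty\le2\beta$, so $\psi$ is $3L$-Lipschitz.

For example, take any score in $[-1,1]$ computed from the labels and predictions on $t$ independent test examples. Its expectation is a $t(t-1)$-smooth metric, whatever $n$ is. The case $t=2$ includes the Rand index and Kendall's $\tau_a$ for ordered classes. The multi-class Matthews correlation coefficient also has $\beta$ independent of $n$, once a positive constant is added to each variance in its denominator.

## 3 A Distribution-free List of Concave Surrogates for a General Smooth Metric

Fix an integer $k\ge2$. We first describe the entropy term, and then the gain matrices.

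**The entropy term.** Write $\tilde C=(C+U)/2$, and define
$$\Omega(C)=\mathrm{KL}(\tilde C\,\|\,U),\qquad V(C,C_0)=\mathrm{KL}(\tilde C\,\|\,\tilde C_0).$$
The function $\Omega$ is convex and $(d/2)$-smooth, with values in $[0,\ln d]$. Its Bregman divergence is $V$, and Pinsker's inequality gives
$$V(C,C_0)\ge\tfrac18\|C-C_0\|_1^2. \tag{1}$$
For a compact convex set $K\subseteq\Delta_d$ and a smooth concave function $\Phi$, let $C_K(\Phi)$ be the unique maximizer of $\Phi-\Omega$ over $K$.

**Gain matrices from small test sets.** For cells $i_1,\dots,i_k\in[d]$, put
$$f[i_1,\dots,i_k]=f\big((e_{i_1}+\dots+e_{i_k})/k\big).$$
For $\sigma\in[d]^{k-1}$ and $\tau\in[d]^{k-2}$, define the first and second differences
$$g^\sigma_i=k\big(f[\sigma,i]-f[\sigma,1]\big),$$
$$A^\tau_{ij}=k(k-1)\big(f[\tau,i,j]-f[\tau,i,1]-f[\tau,1,j]+f[\tau,1,1]\big).$$
The *dictionary* $\mathcal A(\sigma,\tau)$ consists of $g^\sigma$, the $d$ rows of $A^\tau$, and the negatives of these rows. Each member lies in $\mathbb R^d$ and is therefore a gain matrix. A *block* is $1/(8\beta k)$ times a sum of at most $k$ members of one dictionary. Repetitions and the empty sum are allowed.

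The list $\mathcal L_k$ consists of the concave functions
$$\Phi(C)=\langle G,C\rangle+\frac{j\beta}{4kL^2}\,\phi(C),$$
where $G$ is a sum of $\lfloor2k\ln d\rfloor+1$ blocks and $j$ is an integer with $0\le j\le8k^2(L/\beta)^2\ln d$.

**Theorem 1 (Concave Surrogates for a General Smooth Metric).** *Let $\psi$ satisfy Assumption S. Then*
$$|\mathcal L_k|\le d^{\,12k^2\ln d}\,\big(1+8k^2(L/\beta)^2\ln d\big),$$
*and for every nonempty compact convex set $K\subseteq\Delta_d$,*
$$\max_{\Phi\in\mathcal L_k}\psi\big(C_K(\Phi)\big)\ \ge\ \max_{C\in K}\psi(C)-\frac{58\beta}{k}.$$

The proof uses three lemmas. The first concerns the Bernstein polynomial $F(C)=\mathbf E f[I_1,\dots,I_k]$, where the cells $I_s$ are drawn independently from $C$.

**Lemma 2 (Bernstein Approximation in the $\ell_1$ Norm).**

*(a) $|F-f|\le4\beta/k$ on $\Delta_d$. This part holds for any $\beta$-smooth $f$.*

*(b) All entries of $g^\sigma$ and $A^\tau$ are at most $4\beta$ in absolute value. Changing one cell of $\sigma$ changes $g_i^\sigma$ by at most $4\beta/k$.*

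*(c) If the entries of $v$ sum to zero, the first and second derivatives of $F$ at $C$ in direction $v$ are $\mathbf E\langle g^\sigma,v\rangle$ and $\mathbf E[v^\top A^\tau v]$. Here the cells of $\sigma$ and $\tau$ are drawn independently from $C$.*

The second lemma is the main step. It says that one dictionary detects suboptimality throughout a whole KL neighborhood of the current point, however far away the optimum is.

**Lemma 3 (Local Certificate of Global Optimality).** *For any $C^*,C_0\in\Delta_d$ there is a dictionary $\mathcal A$ such that, for all $C\in\Delta_d$,*
$$f(C^*)-f(C)\ \le\ 3\max_{a\in\mathcal A}\langle a,C^*-C\rangle+33\beta\,V(C,C_0)+\frac{16\beta}{k}.$$

For the third lemma, fix $C^*\in K$ and define the potential
$$\Pi(\Phi)=\max_K\,(\Phi-\Omega)-(\Phi-\Omega)(C^*).$$
It is nonnegative, and $\Pi(0)\le\ln d$.

**Lemma 4 (Properties of the Potential).** *Let $\Phi$ and $\Phi_0$ be smooth and concave, and put $C=C_K(\Phi)$ and $C_0=C_K(\Phi_0)$.*

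*(a) $(\Phi-\Omega)(C')\le(\Phi-\Omega)(C)-V(C',C)$ for all $C'\in K$.*

*(b) $\Pi(\Phi+u)\le\Pi(\Phi)-u(C^*)+u(C)+2\lambda^2$ for every $\lambda$-Lipschitz function $u$.*

*(c) $\Pi(\Phi_0)-\Pi(\Phi)\ge V(C,C_0)+(\Phi-\Phi_0)(C^*)-(\Phi-\Phi_0)(C)$.*

*Proof of Theorem 1.* There are at most $d^{2k-3}(2d+2)^k\le d^{4k}$ blocks, and $G$ is a sum of at most $3k\ln d$ of them. This gives the bound on $|\mathcal L_k|$.

Let $C^*$ maximize $\psi$ over $K$. We build a suitable member of the list in rounds, starting from the zero function.

Suppose a round starts at $\Phi_0$. Put $C_0=C_K(\Phi_0)$, and let $\mathcal A$ be the dictionary from Lemma 3. The round may use two kinds of *steps*, each with a *price*:

- a linear step $u=\langle a,\cdot\rangle/(8\beta k)$ with $a\in\mathcal A$, at price $p(u)=1/(2k^2)$;
- the concave step $u=\beta\phi/(4kL^2)$, at price $p(u)=\beta^2/(8k^2L^2)$.

In both cases $u$ is $\lambda$-Lipschitz with $2\lambda^2=p(u)$. For linear steps this follows from Lemma 2(b).

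Among finite multisets of steps with at most $k$ linear steps, choose one that minimizes
$$\Pi\Big(\Phi_0+\sum u\Big)+\sum p(u).$$
A minimizer exists because $\Pi\ge0$ and the prices are positive. The round ends at $\Phi=\Phi_0+\sum u$, and we put $C=C_K(\Phi)$. Comparison with the empty multiset gives
$$\Pi(\Phi_0)-\Pi(\Phi)\ge\sum p(u). \tag{2}$$

Deleting a chosen step $u$ cannot improve the objective. Together with Lemma 4(b) applied to $-u$, this gives
$$p(u)\le\Pi(\Phi-u)-\Pi(\Phi)\le u(C^*)-u(C)+p(u).$$
So $u(C^*)\ge u(C)$ for every chosen step, and Lemma 4(c) yields
$$\Pi(\Phi_0)-\Pi(\Phi)\ge V(C,C_0). \tag{3}$$

Stop after the first round in which the potential drops by less than $1/(2k)$. This happens within $\lfloor2k\ln d\rfloor+1$ rounds. The linear steps of each round form a block. By (2), the prices over all rounds sum to at most $\ln d$, so at most $8k^2(L/\beta)^2\ln d$ concave steps are used. Hence the final $\Phi$ belongs to $\mathcal L_k$.

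In the last round, (3) gives $V(C,C_0)<1/(2k)$. Also, (2) shows that fewer than $k$ linear steps were chosen, so any further step $u$ could have been added. Minimality and Lemma 4(b) then give
$$-p(u)\le\Pi(\Phi+u)-\Pi(\Phi)\le-u(C^*)+u(C)+p(u).$$
Thus $u(C^*)-u(C)\le2p(u)$ for every step. In other words,
$$\max_{a\in\mathcal A}\langle a,C^*-C\rangle\le\frac{8\beta}{k},\qquad\phi(C^*)-\phi(C)\le\frac\beta k.$$
By Lemma 3, $\psi(C^*)-\psi(C)\le(1+24+\tfrac{33}{2}+16)\beta/k\le58\beta/k$. ∎

**Remark 1 (Extension to continuously differentiable metrics).** The proofs use smoothness of $f$ only through the bound $\|\nabla f(C)-\nabla f(C')\|_\infty\le2\beta/k$ for $\|C-C'\|_1\le2/k$. If $\nabla f$ has modulus of continuity $\omega$, we may take $\beta=k\,\omega(2/k)/2$, and the error becomes $29\,\omega(2/k)$. So any modulus that is independent of $n$ gives a quasi-polynomial list at each fixed accuracy.

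**Remark 2 (Necessity of evaluating infeasible matrices).** Let $X=Y$ be uniform on $[n]$ with $n\ge4$. For a uniformly random map $c:[n]\to[n]$, let $\psi(C)=(\sum_iC_{i,c(i)}-\frac12)_+^2$. This metric is 2-smooth and has optimal value $1/4$. By Hoeffding's inequality, its value and gradient at any fixed feasible matrix vanish with probability at least $1-e^{-n/8}$. A method that probes $\psi$ only on $\mathcal C_D$ therefore needs $e^{\Omega(n)}$ probes to reach regret below $1/4$ with constant probability.

## 4 A Consistent Quasi-polynomial Algorithm for General Smooth Metrics

Every surrogate in Theorem 1 is smooth and concave, so CG can maximize it by solving a sequence of cost-sensitive problems. This gives the following method.

> **Algorithm 1 (GlobalCG).**
>
> **Input:** a sample $S$ of size $m$, a metric $\psi=\phi+f$, and an integer $k\ge2$.
>
> 1. Split $S$ into halves $S'$ and $S''$. Learn a class probability model $\hat\eta$ from $S'$.
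> 2. Let $\hat D$ draw $X$ uniformly from the instances of $S''$ and $Y$ from $\hat\eta(X)$.
> 3. Set $B'=d/2+2k(B/\beta)\ln d$ and $T=\lceil576B'k^2L^2/\beta^2\rceil$.
> 4. For each $\Phi\in\mathcal L_k$, run $T$ iterations of CG on $\Phi-\Omega$ over $\mathcal C_{\hat D}$, obtaining a classifier $h_\Phi$.
>
> **Output:** the classifier $\hat h$ among the $h_\Phi$ with the largest value of $\psi(\mathrm{conf}(h_\Phi,\hat D))$.

For $\delta\in(0,1)$ and a suitable universal constant $c_1$, write the estimation error as
$$\varepsilon_S=\mathbf E_X\|\hat\eta(X)-\eta(X)\|_1+c_1n^2\sqrt{\frac{n^2\ln n\,\ln m+\ln(n/\delta)}{m}} .$$

**Theorem 5 (Consistency of GlobalCG).** *Let $\psi$ satisfy Assumption S. Algorithm 1 runs in time $n^{O(k^2\log n)}\,\mathrm{poly}(m,L/\beta,B/\beta)$, apart from learning $\hat\eta$. For every distribution $D$, with probability at least $1-\delta$,*
$$\mathrm{regret}^\psi_D[\hat h]\le\frac{59\beta}{k}+6L\,\varepsilon_S .$$
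*In particular, the algorithm is consistent if $k\to\infty$ with $m$ and $\mathbf E_X\|\hat\eta(X)-\eta(X)\|_1\to0$ in probability.*

The estimation terms have the same form as those of BayesCG [1, Theorem 10], and they do not depend on $k$. The proof uses the following lemma, which needs no concavity.

**Lemma 6 (Transfer from the Empirical Problem).** *Let $\psi$ be $L'$-Lipschitz. With probability at least $1-\delta$, every mixture $h$ of plug-in classifiers of $\hat\eta$ satisfies*
$$\mathrm{regret}^\psi_D[h]\le\mathrm{regret}^\psi_{\hat D}[h]+2L'\varepsilon_S .$$

*Proof of Theorem 5.* The set $K=\mathcal C_{\hat D}$ is a polytope. Let $\Phi$ be the surrogate that Theorem 1 provides for it. The coefficient of $\phi$ in $\Phi$ is at most $2k\ln d/\beta$, so $\Phi-\Omega$ is $B'$-smooth. CG therefore maximizes it to within $\beta^2/(72k^2L^2)$.

By Lemma 4(a) and (1),
$$\|\mathrm{conf}(h_\Phi,\hat D)-C_K(\Phi)\|_1\le\frac{\beta}{3kL}.$$
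Since $\psi$ is $3L$-Lipschitz, $h_\Phi$ has regret at most $59\beta/k$ under $\hat D$, and hence so does $\hat h$. Lemma 6 gives the regret bound. The running time follows from the bounds on $|\mathcal L_k|$ and $T$. ∎

## 5 Faster Algorithms for Convex and Label-symmetric Metrics

We state the next two results for the empirical distribution $\hat D$. Lemma 6 turns each into a regret bound under $D$ and a consistent algorithm.

For a convex metric, the brute-force search of [1] can be restricted to gradients at the confusion matrices of small test sets.

**Theorem 7 (A Short Search for Convex Metrics).** *Let $\psi$ be convex and $\beta$-smooth. Among the at most $n^{2k}$ gain matrices $\nabla\psi((e_{i_1}+\dots+e_{i_k})/k)$, there is one whose plug-in classifier has regret at most $4\beta/k$ under $\hat D$.*

*Proof.* Let $C^*$ be optimal. Draw $I_1,\dots,I_k$ independently from $C^*$, and put $Z=\frac1k\sum_se_{I_s}$. Let $C$ be the confusion matrix of the plug-in classifier for $\nabla\psi(Z)$. By convexity, and because $C$ maximizes $\langle\nabla\psi(Z),\cdot\rangle$,
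$$\psi(C)\ge\psi(Z)+\langle\nabla\psi(Z),C^*-Z\rangle .$$
Jensen's inequality gives $\mathbf E\psi(Z)\ge\psi(C^*)$. The point $Z'=Z+(C^*-e_{I_1})/k$ lies in $\Delta_d$ and is independent of $I_1$. Therefore
$$\mathbf E\langle\nabla\psi(Z),C^*-Z\rangle=\mathbf E\langle\nabla\psi(Z)-\nabla\psi(Z'),\,C^*-e_{I_1}\rangle\ge-4\beta/k.$$
Some outcome of the draws does at least as well as the average. ∎

Call $\psi$ *label-symmetric* if it is unchanged when the same permutation is applied to the rows and columns of its argument. Most metrics for unordered classes have this property.

**Theorem 8 (Label Symmetry Removes the Dependence on $n$).** *Let $\psi$ be label-symmetric, 1-Lipschitz and 1-smooth, and let $k\ge2$. A mixture of plug-in classifiers with regret at most $18/k$ under $\hat D$ can be found by solving $2^{\mathrm{poly}(k)}$ cost-sensitive problems, in total time $2^{\mathrm{poly}(k)}\,\mathrm{poly}(n,m)$.*

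## 6 Matching Lower Bounds

We use the randomized Gap Exponential Time Hypothesis [18, 19], in its standard bounded-occurrence form.

**Gap-ETH.** There are constants $c_0,\gamma>0$ and an integer $b\ge3$ with the following property. Consider 3-CNF formulas on $N$ variables, each variable occurring in between 1 and $b$ clauses. No randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

The bounds below hold even when the learner is given the entire distribution.

**Theorem 9 (Optimality of the Exponents).** *Assume Gap-ETH. There are $c,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\in(0,\epsilon_0]$. Consider algorithms that receive $\psi$ and a distribution on at most $n$ instances, and with probability at least $2/3$ return a classifier of regret at most $\epsilon$. No such algorithm runs in time*

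*(a) $O(n^{c\,\epsilon^{-2}\ln n})$ on all 1-Lipschitz, 1-smooth quadratic metrics;*

*(b) $O(n^{c/\epsilon})$ on all 1-Lipschitz, 1-smooth convex quadratic metrics;*

*(c) $O(2^{cn})$ on all 1-Lipschitz metrics given as the $\ell_1$ norm of a linear map.*

*Proof.* Take a formula as in Gap-ETH, with $N$ large. Form the bipartite graph that joins each clause to its variables. It has $M\le(b+1)N$ nodes, maximum degree at most $b$, and an edge set $\mathcal E$ with $|\mathcal E|\ge M/2$.

A *labeling* gives each variable a value in $\{\pm1\}$ and each clause one of its at most seven satisfying assignments. Each end of an edge $e$ then proposes a value for the variable of $e$. Let $z_e\in\{-1,0,1\}$ be the average of the two proposals. If the formula is satisfiable, some labeling has $z_e\ne0$ on every edge. In the other case, every labeling has $z_e=0$ on at least $\gamma|\mathcal E|/3$ edges.

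Partition the nodes into groups of at most $\ell$ nodes, and let $n\ge7^\ell$. For each group $P$, fix a map from $[n]$ onto the labelings of $P$. Define $z^{P,j}\in[-1,1]^{\mathcal E}$ by letting its entry at $e$ be half the sum of the proposals made by the ends of $e$ in $P$, under labeling $j$. It has at most $b\ell$ nonzero entries. Choosing one $j_P$ for each group gives a labeling with $z=\sum_Pz^{P,j_P}$.

In each construction $X=Y$, and $X$ ranges over at most $n$ classes that we call *questions*. We build a metric whose optimal values in the two cases differ by more than $2\epsilon$. Evaluating the returned classifier then decides which case holds.

*(a)* Let
$$r=\big\lfloor(\gamma/(800b\epsilon))^2\big\rfloor,\qquad\ell=\big\lceil\sqrt{M/r}\,\big\rceil,\qquad n=8^\ell,$$
and use $\ell r$ groups, some possibly empty. At most $b\ell$ edges touch any group. We can therefore color the edges greedily with $2b\ell$ colors so that no group touches two edges of the same color.

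Each color has at most $\ell r$ edges. Split them into at most $\ell$ *bundles* of exactly $r$ edges, discarding fewer than $r$. Only $o(|\mathcal E|)$ edges are discarded in all, so the number $J$ of bundles is at least $\ell^2/3$. For a kept edge $e$, let $a(e)\in[\ell]$ be the index of its bundle within its color, and let $t(e)\in[r]$ be its position in the bundle.

With probability $1/2$, the question is a uniformly random group $P$. Otherwise it is a uniformly random pair $(\chi,w)$, where $\chi$ is a color and $w\in\{\pm1\}^r$. Since $r$ is fixed, there are fewer than $n$ questions. Fix a map $j\mapsto y^j$ from $[n]$ onto $\{\pm1\}^\ell$, and define
$$\psi(C)=\frac14+\sum_{P,j}\ \sum_{\chi,w,j'}C_{P,j}\,C_{(\chi,w),j'}\sum_{e\text{ kept, of color }\chi}z^{P,j}_e\,w_{t(e)}\,y^{j'}_{a(e)} .$$
The innermost sum has at most one nonzero term. Hence $\psi$ is nonnegative, 1-Lipschitz and 1-smooth on $\Delta_d$.

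The metric is affine in the prediction for each question, so some deterministic classifier is optimal. Its predictions on the groups define a labeling. On the question $(\chi,w)$, the best prediction gives each bundle of color $\chi$ the sign of $\sum_ew_{t(e)}z_e$, where the sum is over that bundle.

Let $\mu(s)$ be the mean absolute value of a sum of $s$ independent random signs. Let $s_1,\dots,s_J$ count the edges with $z_e\ne0$ in each bundle. The optimal value is then
$$\frac14+\frac1{8b\ell^2r}\ \max_{\text{labelings}}\ \sum_{i=1}^J\mu(s_i).$$
The identity $\mu(2q-1)=\mu(2q)=2q\binom{2q}{q}4^{-q}$ and Wallis's inequalities give $|\mu(s)-\sqrt{2s/\pi}|\le1$.

For a satisfiable formula, every $s_i$ can equal $r$. In the other case the $s_i$ average at most $(1-\gamma/4)r$, so by Jensen's inequality the $\sqrt{s_i}$ average at most $(1-\gamma/8)\sqrt r$. If $\epsilon_0$ is small enough, the gap is therefore at least
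$$\frac{J}{8b\ell^2r}\Big(\frac\gamma8\sqrt{2r/\pi}-2\Big)\ \ge\ \frac{\gamma}{384\,b\sqrt r}\ >\ 2\epsilon .$$

The reduction takes time $n^{O(1)}=2^{o(N)}$. Moreover $\epsilon^{-2}\ln^2n=O(r\ell^2)=O(N)$, with constants depending only on $b$ and $\gamma$. For small $c$, the stated running time would contradict Gap-ETH.

*(b)* Use $r=\lfloor\gamma/(50b\epsilon)\rfloor$ groups, with $\ell=\lceil M/r\rceil$ and $n=8^\ell$. Let the question be a uniformly random group, and put
$$\psi(C)=\frac1{2b\ell}\Big\|\sum_{P,j}C_{P,j}\,z^{P,j}\Big\|_2^2 .$$
This metric is convex, 1-Lipschitz and 1-smooth. Some deterministic classifier is optimal, and a deterministic classifier has value $\|z\|_2^2/(2b\ell r^2)$. Since $\ell r\le2M$, the gap is at least $\gamma/(24br)>2\epsilon$. Here $\epsilon^{-1}\ln n=O(N)$ and the reduction takes time $2^{O(N/r)}$. For small $c$ and $\epsilon_0$, we again contradict Gap-ETH.

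*(c)* Use singleton groups and $n=M$, with a uniformly random group as the question. Put $\psi(C)=b^{-1}\|\sum_{P,j}C_{P,j}z^{P,j}\|_1$. This metric is convex and 1-Lipschitz, and a deterministic classifier has value $\|z\|_1/(bM)$. The gap is at least $\gamma/(6b)$, and $n=O(N)$. ∎

## 7 Conclusion

Smoothness in the $\ell_1$ norm is enough for a global guarantee. Every smooth metric can be learned consistently by running CG on a distribution-free list of concave surrogates. Under Gap-ETH, the running time $n^{\Theta((\beta/\epsilon)^2\log n)}$ is optimal. Convexity and label symmetry each make the time polynomial in $n$ at fixed accuracy.

The bounds improve on brute force only when $\beta/\epsilon$ is small compared with $n$. They give no improvement for the macro F-measure, whose smoothness constant grows with $n$. We have not determined the best dependence on $\epsilon$ for label-symmetric metrics.

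## Appendix A: Proofs

### A.1 Proof of Lemma 2

*(a)* Put $Z_s=C+\frac1k\sum_{t\le s}(e_{I_t}-C)$. These points lie in $\Delta_d$ and form a martingale, with $Z_0=C$ and $\mathbf Ef(Z_k)=F(C)$. Each increment has $\ell_1$ norm at most $2/k$, so
$$|f(Z_s)-f(Z_{s-1})-\langle\nabla f(Z_{s-1}),Z_s-Z_{s-1}\rangle|\le4\beta/k^2.$$
Take expectations and sum over $s$.

*(b)* The bound $\|\nabla f\|_\infty\le2\beta$ gives $|g^\sigma_i|\le4\beta$. Now let $\|v\|_1,\|w\|_1\le2/k$, and suppose the four points below lie in $\Delta_d$. Then
$$f(Z+v+w)-f(Z+v)-f(Z+w)+f(Z)=\int_0^1\langle\nabla f(Z+v+tw)-\nabla f(Z+tw),w\rangle\,dt .$$
The right side is at most $4\beta/k^2$ in absolute value. An entry of $A^\tau$ is $k(k-1)$ times such a difference. The change in $g_i^\sigma$ caused by changing one cell is $k$ times such a difference.

*(c)* We have $F(C)=\sum f[i_1,\dots,i_k]\,C_{i_1}\cdots C_{i_k}$, with symmetric coefficients. Its first two derivatives in direction $v$ are
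$$k\,\mathbf E\sum_iv_if[\sigma,i]\qquad\text{and}\qquad k(k-1)\,\mathbf E\sum_{i,j}v_iv_jf[\tau,i,j].$$
The other terms in the definitions of $g^\sigma$ and $A^\tau$ contribute nothing, because $\sum_iv_i=0$. ∎

### A.2 Proof of Lemma 3

Put $v=C^*-C_0$. For an arbitrary $C$ put $w=C-C_0$, so that $v-w=C^*-C$. Draw the cells of $\sigma$ independently from $C_0$, and let $\bar g=\mathbf Eg^\sigma$ and $\xi=g^\sigma-\bar g$. We choose $\sigma$ and $\tau$ without reference to $C$.

*Choice of $\sigma$.* We use the variational inequality $\langle\theta,P\rangle\le\mathrm{KL}(P\|Q)+\ln\sum_iQ_ie^{\theta_i}$, with $\theta=2\xi/\beta$, $P=\tilde C$ and $Q=\tilde C_0$. It gives, for all $C$,
$$\langle\xi,w\rangle=2\langle\xi,\tilde C-\tilde C_0\rangle\le\beta V(C,C_0)+W(\sigma),$$
where
$$W(\sigma)=\beta\ln\sum_i(\tilde C_0)_i\,e^{2\xi_i/\beta}-2\langle\xi,\tilde C_0\rangle .$$

A centered function of independent variables with bounded differences $c_s$ has moment generating function at most $\exp(t^2\sum_sc_s^2/8)$ [21]. By Lemma 2(b), this gives $\mathbf Ee^{2\xi_i/\beta}\le e^{8/k}$. Jensen's inequality then gives $\mathbf EW\le8\beta/k$.

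Since $\mathbf E\xi=0$, we can fix $\sigma$ with $W(\sigma)-\langle\xi,v\rangle\le8\beta/k$. For this $\sigma$ and all $C$,
$$\langle\bar g,v-w\rangle\le\langle g^\sigma,v-w\rangle+\beta V(C,C_0)+8\beta/k. \tag{4}$$

*Choice of $\tau$.* By Taylor's theorem and Lemma 2(c), the remainder $F(C^*)-F(C_0)-\langle\bar g,v\rangle$ is an average of the numbers $\frac12v^\top A^\tau v$. Fix a $\tau$ for which this number is largest, and write $A=A^\tau$. Taylor's theorem and Lemma 2(b) also give
$$F(C)\ge F(C_0)+\langle\bar g,w\rangle-2\beta\|w\|_1^2.$$
Hence
$$F(C^*)-F(C)\le\langle\bar g,v-w\rangle+\tfrac12v^\top Av+2\beta\|w\|_1^2. \tag{5}$$
The matrix $A$ is symmetric and $\|v+w\|_1\le4$, so
$$\tfrac12v^\top Av=\tfrac12(v+w)^\top A(v-w)+\tfrac12w^\top Aw\le2\|A(v-w)\|_\infty+2\beta\|w\|_1^2. \tag{6}$$

Combine (4), (5) and (6). Use (1) to bound $4\beta\|w\|_1^2$ by $32\beta V(C,C_0)$, and apply Lemma 2(a) at both $C^*$ and $C$. The result is
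$$f(C^*)-f(C)\le\langle g^\sigma,C^*-C\rangle+2\|A(C^*-C)\|_\infty+33\beta V(C,C_0)+16\beta/k .$$
The first two terms sum to at most $3\max_{a\in\mathcal A(\sigma,\tau)}\langle a,C^*-C\rangle$. ∎

### A.3 Proof of Lemma 4

*(a)* Since $\Phi$ is concave and $V$ is the Bregman divergence of $\Omega$,
$$(\Phi-\Omega)(C')\le(\Phi-\Omega)(C)+\langle\nabla(\Phi-\Omega)(C),C'-C\rangle-V(C',C).$$
The inner product is nonpositive because $C$ is a maximizer over $K$.

*(b)* By (a) and (1),
$$\max_K(\Phi+u-\Omega)\le(\Phi-\Omega)(C)+u(C)+\max_{s\ge0}(\lambda s-s^2/8).$$
The last term equals $2\lambda^2$. Subtract $(\Phi+u-\Omega)(C^*)$ from both sides.

*(c)* Applying (a) to $\Phi_0$ gives
$$\Pi(\Phi_0)\ge(\Phi_0-\Omega)(C)+V(C,C_0)-(\Phi_0-\Omega)(C^*).$$
Subtract $\Pi(\Phi)=(\Phi-\Omega)(C)-(\Phi-\Omega)(C^*)$. ∎

### A.4 Proof of Lemma 6

Condition on $S'$. Let $D'$ have the instance marginal of $D$ and class probabilities $\hat\eta$. For every classifier $h$,
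$$\|\mathrm{conf}(h,D)-\mathrm{conf}(h,D')\|_1\le\varepsilon_1:=\mathbf E_X\|\hat\eta(X)-\eta(X)\|_1 .$$

Let $\varepsilon_2$ be the supremum of $\|\mathrm{conf}(h,D')-\mathrm{conf}(h,\hat D)\|_1$ over plug-in classifiers $h$. The region where such a classifier predicts $j$ is an intersection of $n-1$ halfspaces in $\hat\eta(x)$. These regions have VC dimension $O(n^2\ln n)$ [22, Lemma 3.2.3]. Multiplying their indicators by the fixed function $\hat\eta_i\in[0,1]$ does not increase Rademacher complexity. The VC bound and a union bound over the $n^2$ entries therefore give $\varepsilon_1+\varepsilon_2\le\varepsilon_S$ with probability at least $1-\delta$.

For any $G$, the same plug-in classifier maximizes $\langle G,\cdot\rangle$ under both $D'$ and $\hat D$. So for $C\in\mathcal C_{D'}$, the minimax theorem gives
$$\min_{C'\in\mathcal C_{\hat D}}\|C-C'\|_1=\max_{\|G\|_\infty\le1}\Big(\langle G,C\rangle-\max_{C'\in\mathcal C_{\hat D}}\langle G,C'\rangle\Big)\le\varepsilon_2 .$$
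Hence $\sup_{\mathcal C_D}\psi\le\max_{\mathcal C_{\hat D}}\psi+L'\varepsilon_S$. For a mixture of plug-in classifiers, the confusion matrices under $D$ and $\hat D$ differ by at most $\varepsilon_S$, which costs another $L'\varepsilon_S$. ∎

### A.5 Proof of Theorem 8

Put $s=k^4$. Let $H$ consist of the $s^2+s$ classes with the largest priors under $\hat D$, or of all classes if there are fewer. The permutations that fix each class in $H$ split the cells into $d'\le(|H|+1)^2+1$ orbits. Let $\Lambda C\in\Delta_{d'}$ list the masses that $C$ gives to these orbits. Let $m_j(C)$ be the sum of row $j$ plus the sum of column $j$, and put
$$R(C)=\sum_{j\notin H}m_j(C)^2.$$

*Step 1: when $R$ is small, $\Lambda C$ nearly determines $\psi(C)$.* We claim that for all $C,C'\in\Delta_d$,
$$|\psi(C)-\psi(C')|\le8/k+k\|\Lambda C-\Lambda C'\|_1+k^2\big(R(C)+R(C')\big). \tag{7}$$

Draw $k$ independent cells from $C$ and $k$ from $C'$. Couple the samples so that all corresponding draws lie in the same orbit, except with probability at most $\frac k2\|\Lambda C-\Lambda C'\|_1$. The probability that two different draws from $C$ involve a common class outside $H$ is at most $\binom k2R(C)$, and likewise for $C'$.

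If none of these three events occurs, a permutation of the classes outside $H$ maps one sample to the other. Then $\psi$ has the same value on the two empirical matrices. In any case the two values differ by at most 2. Applying Lemma 2(a) to $\psi$ at $C$ and $C'$ gives (7).

*Step 2: some near-optimal feasible matrix has small $R$.* We find $C'\in\mathcal C_{\hat D}$ with regret at most $4/s$ and $R(C')\le4/s$. Let $C^*$ be optimal. If $H=[n]$, take $C'=C^*$.

Otherwise, call a class *heavy* if its column sum in $C^*$ exceeds $1/s$. There are fewer than $s$ heavy classes. So each heavy class outside $H$ can be paired with a distinct non-heavy class among the $s$ classes of smallest prior in $H$. Exchange the columns within each pair to obtain $C'$. This only relabels predictions, so $C'$ is feasible.

Exchanging the corresponding rows as well would restore the value $\psi(C^*)$, by symmetry. Fewer than $2s$ rows are involved, each of mass at most $1/s^2$. Hence $\psi(C')\ge\psi(C^*)-4/s$. Also $m_j(C')\le2/s$ for $j\notin H$, and $\sum_jm_j(C')=2$, so $R(C')\le4/s$.

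*Step 3: the search.* For each $q\in\Delta_{d'}$ whose entries are multiples of $1/(d's)$, consider the concave metric
$$\Phi_q(C)=-R(C)-d'\|\Lambda C-q\|_2^2 .$$
It is $(8+2d')$-smooth, so $O(d's)$ iterations of CG maximize it to within $1/s$. There are at most $(d's+1)^{d'}=2^{\mathrm{poly}(k)}$ choices of $q$. Among the resulting classifiers, return the one with the largest value of $\psi$.

Some $q$ satisfies $d'\|\Lambda C'-q\|_2^2\le1/s$, and then $\Phi_q(C')\ge-5/s$. The matrix $C$ found for this $q$ has $\Phi_q(C)\ge-6/s$. Thus $R(C)\le6/s$, and the Cauchy–Schwarz inequality gives
$$\|\Lambda C-\Lambda C'\|_1\le(\sqrt6+1)/\sqrt s\le4/\sqrt s.$$
By Step 2 and (7),
$$\psi(C^*)-\psi(C)\le\frac4s+\frac8k+\frac{4k}{\sqrt s}+\frac{10k^2}{s}\le\frac{18}{k}. \qquad ∎$$
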